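# Average Communication Rate of Weakly Coupled Event-Triggered Systems: A Recursive Model and Persistent Bursts at High Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one scalar plant with a threshold trigger and a time limit, the average communication rate (ACR) obeys a linear recursion and converges to a stationary value. We study networks of identical scalar plants with nonzero self-gain, independent Gaussian noise, and one such trigger each. Let $g$ be the coupling strength and $\eta\ge1$ the threshold-to-noise ratio. If $g\eta$ is small, the scalar recursion is accurate for every coupling matrix, uniformly in time and network size. For high thresholds and $g$ of order $1/\eta$, we derive an explicit nonlinear recursion for symmetric, equal-magnitude coupling on regular graphs of large degree. It is valid on the time scale on which an isolated trigger settles. We use it to prove that the stationary ACR can fail to exist in the large-network limit, however weak the coupling. This happens on sufficiently good expanders, for self-gains of modulus at most one and time limits of at least five, when $g\eta$ is a suitable large constant. From a common start, almost all sensors then keep transmitting together for a time exponential in their number. Finally, randomizing the time limit by one step makes the scalar model accurate for all small $g$, uniformly in $\eta\ge1$.

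## I. Introduction

Vehicle formations, power grids and other interconnected systems often send many sensor readings over one channel. Event-triggered scheduling relieves the channel by letting a sensor stay silent while its state is well predicted. A time limit on silence is commonly added so that failures are noticed. Sizing the channel then requires the average communication rate (ACR), the probability of a transmission at a given instant. The natural planning rule is that, after a transient, $N$ sensors send about $N$ times the stationary ACR at every instant.

Computing the ACR is difficult because silence truncates the distribution of the estimation error. Early work used a Gaussian approximation [2]. Exact formulas are available for dead-beat control [3] and for stochastic triggers [4], [5], and finite abstractions give bounds for a vector plant with one trigger [6]. Loops that interact through channel contention have been analyzed under a decoupling assumption [7]. The closest work is that of Zhang, Liu, Mamduhi and Hirche [1]. They derive the exact ACR recursion of a scalar plant with a threshold and a time limit, and prove that the stationary ACR exists. They leave open a recursive model for multi-variable schedulers, and expect the essential scalar conclusions to extend.

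We address this question for weakly coupled identical plants with one trigger each. A transmission now resets only one coordinate of the error, so the renewal structure of the scalar case is lost. A new mechanism also appears. A sensor whose timer lags slightly behind those of its neighbors is driven by their older, larger errors. It is therefore more likely to cross its threshold and catch up. A high threshold amplifies this small difference in variance enough to hold the timers together.

Unintended synchronization is known in other networks. Floyd and Jacobson [8] found it for routing timers, which interact through message processing, and proposed randomization as a remedy. We borrow that remedy. Coherent oscillations occur in queueing networks [9], and discrete-phase oscillators with postulated exponential jump rates are studied in [10]. Here such rates are derived from a linear Gaussian plant with an ideal channel. Our proofs also use the mean-field method of Kurtz [11] and a discrete version of Ruelle's observation that steady states do not expand volume on average [12].

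The contributions are as follows. All of them assume a nonzero self-gain $a$, a time limit $T\ge2$, and independent Gaussian noise.

1. **A recursive model** of dimension $T+1$ for high thresholds and symmetric, equal-magnitude coupling on regular graphs of large degree. It is valid for any fixed multiple of the scalar settling time (Theorem 1).
2. **Loss of the stationary ACR.** In that setting, let $|a|\le1$ and $T\ge5$. On good expanders with a large interaction parameter, bursts from a common start persist for exponentially long times, and the large-network ACR does not converge (Theorem 2). On complete graphs, an explicit condition keeps the load uneven in the long run from every initial state (Theorem 3).
3. **The range of validity of the scalar model.** It is accurate for all coupling matrices when $g\eta$ is small, and this scale is sharp for $|a|\le1$, $T\ge5$. With a randomized time limit, small $g$ suffices (Theorem 4).

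Sec. II formulates the problem. Sec. III presents the recursive model and its consequences. Sec. IV compares it with the scalar model, and Sec. V concludes. All proofs are in the Appendix.

*Notation:* $\mathbb Z_L$ denotes the integers modulo $L$, and $\mathbf 1_x$ is the unit vector indexed by $x\in\mathbb Z_L$. Absolute values of vectors and matrices are entrywise, and $j\sim i$ means that $j$ is a neighbor of $i$. A $D$-regular graph is a *$\rho$-expander* if its adjacency matrix has norm at most $\rho D$ on the vectors orthogonal to the constants.

## II. Problem Statement and Preliminaries

### A. Dynamic Model of the Network

Consider $N$ scalar plants with joint dynamics
$$
\mathbf x_{k+1}=A\mathbf x_k+Bu_k+w_k,\qquad A=aI+G,\qquad G_{ii}=0 .
$$
The *coupling strength* is $g=\max_i\sum_j|G_{ij}|$.

**Assumption 1.** The variables $w_{k,i}$ are independent and $\mathcal N(0,1)$. Moreover $a\ne0$, the threshold satisfies $\eta\ge1$, and the time limit is an integer $T\ge2$.

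This assumption holds throughout. Other noise variances are covered by rescaling, so $\eta$ is the threshold-to-noise ratio. We write $L=T+1$ and $n=T-1$.

### B. Multi-Variable Event-Triggered Scheduler

Let $\delta_{k,i}=1$ if sensor $i$ transmits at time $k$, and $\delta_{k,i}=0$ otherwise. The estimator predicts with the plant model and overwrites each coordinate that it receives. Its error therefore satisfies
$$
e_{k+1,i}=(1-\delta_{k+1,i})\,(Ae_k+w_k)_i, \tag{1}
$$
whatever input $u_k$ is applied. The *age* $\tau_{k,i}\in\{0,\dots,T\}$ is the time since the latest transmission of sensor $i$. Each sensor applies the scheduler of [1] to its own coordinate:
$$
\delta_{k+1,i}=1\quad\Longleftrightarrow\quad |e_{k,i}|\ge\eta\ \text{ or }\ \tau_{k,i}=T. \tag{2}
$$
Sensor $i$ *fires* at time $k$ if $|e_{k,i}|\ge\eta$ and $\tau_{k,i}<T$, so that it transmits earlier than the time limit requires.

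Initial states $(\tau_0,e_0)$ are deterministic, with $e_{0,i}=0$ whenever $\tau_{0,i}=0$. The *common start*, used in [1], is $\tau_0=0$, $e_0=0$.

### C. Stationary ACR, Transient ACR and Load

The *load* is $\ell_k=N^{-1}\sum_i\delta_{k,i}$. The transient ACR of the network is $\mathsf E\ell_k$, and the stationary ACR is its limit, if it exists.

For $G=0$ and the common start, each sensor transmits according to a renewal process. Its ACR $r_k$ satisfies the recursion of [1],
$$
r_k=1-\sum_{m=1}^{\min(k,T)}P_m\,r_{k-m},\qquad r_k\to r_\infty=\Big(1+\sum_{m=1}^TP_m\Big)^{-1}, \tag{3}
$$
where $r_0=1$ and $P_m$ is the probability that the gap between two transmissions exceeds $m$.

The error of an isolated sensor of age $m$ is
$$
Y^m_{k,i}=\sum_{l=k-m}^{k-1}a^{k-1-l}w_{l,i},\qquad\text{with variance } v_m=\sum_{l=0}^{m-1}a^{2l}.
$$
Put $v=v_n$ and $p=\mathsf P(|Y^n_{k,i}|\ge\eta)$. An isolated sensor forgets its initial timing within $O(1/p)$ steps (Appx.-G).

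## III. Communication Rate Analysis

### A. The Phases and the Interaction Coefficients

This section concerns the following networks.

**Assumption 2.** The plants are the vertices of a simple undirected $D$-regular graph. On its edges $G_{ij}=G_{ji}=\pm g/D$, with arbitrary signs, and elsewhere $G_{ij}=0$. For an *interaction parameter* $\beta>0$,
$$
g=v\sqrt{2\beta D}\,/\,\eta .
$$

For fixed $\beta$ and $D$, the coupling tends to zero as the threshold grows.

The *phase* of a sensor is $\theta_{k,i}=\tau_{k,i}-k\in\mathbb Z_L$. It changes only when the sensor fires, and firing at age $n$ increases it by one. Let $\hat\mu(k)$ be the empirical distribution of all phases, and $\hat\mu^i(k)$ that of the neighbors of $i$. Then
$$
\ell_k=\hat\mu_{-k}(k). \tag{4}
$$
*Frame $m$* consists of the instants $mL\le k<(m+1)L$.

With $z=a^2$, define the *interaction coefficients*
$$
c_0=\sum_{m=1}^{n-1}m(2m-1)z^{m-1},\qquad c(0)=0,\qquad c(1)=n^2z^{n-1}.
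$$
For $2\le d\le T$, put $t=d-2$ and $q=L-d$, and define
$$
c(d)=z^{t-1}\Big(q^2\sum_{r=q}^{T}z^r-t\sum_{r=0}^{q-1}(t+4r)z^r\Big). \tag{5}
$$
We regard $c$ as a function on $\mathbb Z_L$. It measures the extra error variance caused by a neighbor that is $d$ phases ahead.

### B. The Recursive Model of the Transient ACR

For a probability vector $\mu$ on $\mathbb Z_L$, let
$$
\lambda_x(\mu)=\exp\Big(\beta c_0+\beta\sum_y c(y-x)\mu_y\Big).
$$
The recursive model is
$$
\mu_x(m+1)=\mu_x(m)+p\big[\lambda_{x-1}(\mu(m))\,\mu_{x-1}(m)-\lambda_x(\mu(m))\,\mu_x(m)\big]. \tag{6}
$$

**Theorem 1.** Fix $\beta,S,K>0$. There is a constant $C=C(a,T,\beta,S)$ such that, for every $D$ and all sufficiently large $\eta$, the following holds. For every network satisfying Assumption 2, every initial state with $\|e_0\|_2^2\le KN$, every probability vector $\mu(0)$, and all $k\le LS/p$,
$$
\mathsf E\big\|\hat\mu(k)-\mu(\lfloor k/L\rfloor)\big\|_1\le C\Big(\frac1{\sqrt D}+\frac1N\sum_i\|\hat\mu^i(0)-\mu(0)\|_1\Big).
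$$
In particular, for the common start and $\mu(0)=\mathbf 1_0$,
$$
\mathsf E\big|\ell_k-\mu_{-k}(\lfloor k/L\rfloor)\big|\le C/\sqrt D .
$$

*Proof.* See Appx.-D.

Neither the error bound nor the required threshold depends on $N$.

### C. The Nonexistence of the Stationary ACR in the Large-Network Limit

Without coupling, the bursts caused by the common start fade on the time scale $1/p$. The main result shows that arbitrarily weak coupling can sustain them.

**Theorem 2.** Let $0<|a|\le1$, $T\ge5$ and $0<\varepsilon<1/2$. Choose, in this order, $\beta$ sufficiently large, $\rho$ sufficiently small, $D$ sufficiently large, and $\eta$ sufficiently large. Then there are $H,N_0,\gamma>0$ with the following property.

Consider any network satisfying Assumption 2 on a $\rho$-expander with $N\ge N_0$ vertices, from the common start. With probability at least $1-e^{-\gamma N}$, both statements below hold up to time $e^{\gamma N}$.

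1. Any $H$ consecutive instants include one with $\ell_k\ge1-\varepsilon$.
2. In every frame, two instants carry a total load of at least $1-\varepsilon$, and the other $T-1$ instants carry a total of at most $\varepsilon$.

Consequently, if $\mathsf E\ell_k\to\bar r_k$ for each $k$ along a sequence of such networks with $N\to\infty$, then
$$
\limsup_{k\to\infty}\bar r_k\ge1-\varepsilon,\qquad \liminf_{k\to\infty}\bar r_k\le\varepsilon. \tag{7}
$$

*Proof.* See Appx.-E.

Such sequences exist. For fixed $D\ge3$, a random $D$-regular graph is a $3/\sqrt D$-expander with probability tending to one [13], and a diagonal argument gives a convergent subsequence. If $|a|<1$, the whole plant is Schur stable for large $\eta$.

**Remark 1.** In this regime most transmissions are caused by the time limit, and the time-averaged load stays close to $1/L$. The peak load, however, is almost $L$ times as large. In (7), the limit $N\to\infty$ is taken first. We do not claim that $\mathsf E\ell_k$ fails to converge for fixed $N$.

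### D. The Long-Run Load from Arbitrary Initial States

One may try to obtain an even load by staggering the timers initially. On complete graphs this fails under an explicit condition, for every $a\ne0$ and $T\ge2$.

**Theorem 3.** Suppose $\beta c(1)>L$, and let Assumption 2 hold on the complete graph with $N\ge2$ vertices. For all sufficiently large $\eta$, depending on $N$, and every initial state,
$$
\liminf_{M\to\infty}\frac1M\sum_{k<M}\mathsf E|\ell_k-r_\infty|\ \ge\ \frac1L\Big(1-\frac{L}{\beta c(1)}\Big)e^{-4\beta\max_d|c(d)|}.
$$

*Proof.* See Appx.-F.

The bound does not depend on $N$. For uncoupled plants, the left side is at most $N^{-1/2}$.

## IV. Comparison with the Scalar Model

### A. Deviation Analysis

We now drop Assumption 2 and allow any $G$ with zero diagonal. We also consider a *randomized time limit*: at each transmission, the sensor chooses its next limit from $\{T-1,T\}$ by an independent fair coin. Recursion (3) then holds with the corresponding gap distribution. The randomization raises $r_\infty$ by a factor of at most $2L/(2L-1)$.

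**Theorem 4.** Put $\varepsilon=g\eta$ for scheduler (2), and $\varepsilon=g$ for the randomized time limit. There is $C=C(a,T)$ such that, if $0<\varepsilon\le1/2$, then from the common start
$$
|\mathsf E\delta_{k,i}-r_k|\le C\varepsilon\log\frac1\varepsilon,\qquad
\mathsf E|\ell_k-r_k|\le C\varepsilon\log\frac1\varepsilon+\frac1{\sqrt N},
$$
for all $N$, $i$ and $k$.

*Proof.* See Appx.-G.

With a fixed time limit, the worst-case error of the scalar model thus vanishes as $g\eta\to0$. For $0<|a|\le1$ and $T\ge5$, Theorem 2 shows that it does not vanish when $g\to0$ with $g\eta$ equal to a suitable constant. The critical coupling is therefore of order $1/\eta$. One coin toss per transmission removes this dependence on the threshold.

### B. An Example

For integrators, $a=1$, the coefficients reduce to
$$
v=n,\qquad c(1)=n^2,\qquad c(d)=n(L-d)(4-d)\quad(2\le d\le T).
$$
Compared with a neighbor in the same phase, one that is one to three phases ahead speeds a sensor up. One that is five or more phases ahead slows it down, and for $T\ge5$ this includes a neighbor one phase behind. The condition of Theorem 3 becomes $g\eta>\sqrt{2D(T+1)}$.

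## V. Conclusion

For weakly coupled identical plants, the scalar ACR model is reliable when the coupling is small compared with the noise-to-threshold ratio. At that scale, regular networks of large degree with high thresholds follow the nonlinear recursion (6). Under the conditions of Theorem 2, their timers stay synchronized and the large-network ACR has no limit. Randomizing the time limit restores the scalar prediction.

The thresholds and network sizes required in Sec. III have not been quantified. Strong coupling and non-identical plants remain open.

## Appendix

Let $\mathcal F_k$ be generated by the noise before time $k$. In Appx.-A, B and G, constants depend only on $a$ and $T$. In Appx.-C, D and F, the symbols $O$ and $o$ refer to $\eta\to\infty$ with $a,T,\beta,D$ fixed. They are uniform in the graph, the signs, the sensor and the time.

### A. Expansion of the Estimation Error

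Put $K_0=\max(1,|a|)^T$ and assume $K_0Tg\le1/2$, as we may in every proof. All arrays vanish at negative times. Define
$$
(\mathcal Sy)_{k,i}=\sum_{l=k-\tau_{k,i}}^{k-1}a^{k-1-l}y_{l,i},\qquad
(\bar{\mathcal S}y)_{k,i}=K_0\sum_{l=k-T}^{k-1}y_{l,i}.
$$
By (1), $e=\mathcal S(w+Ge)+h$, where $|h_k|\le\bar h_k:=K_0|e_0|\,1\{0\le k\le T\}$. Put
$$
Z^{(j)}=(\mathcal SG)^j\mathcal Sw,\qquad
R^{(J)}=\sum_{j\ge J}(\bar{\mathcal S}|G|)^j\bar{\mathcal S}|w|,\qquad
s=\sum_{j\ge0}(\bar{\mathcal S}|G|)^j\bar h .
$$
Iteration gives
$$
\Big|e-\sum_{j<J}Z^{(j)}\Big|\le R^{(J)}+s. \tag{8}
$$
The right side does not depend on the transmission times, and $s$ is deterministic.

A *noise bound of weight $\varepsilon$* is a variable $R=\pi_0+\sum_\alpha\pi_\alpha|w_\alpha|$ whose coefficients are deterministic, nonnegative, and sum to at most $\varepsilon$. Jensen's inequality gives
$$
\mathsf Ee^{tR/\varepsilon}\le2e^{t+t^2/2}\qquad(t\ge0). \tag{9}
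$$
This remains true if the $w_\alpha$ are replaced by any centered Gaussian variables of variance at most one. Each $R^{(J)}_{k,i}$ is a noise bound of weight $2K_0T(K_0Tg)^J$.

If $G$ is symmetric, the spectral norm of $|G|$ is at most $g$. Each application of $\bar{\mathcal S}$ reaches back at most $T$ steps, so
$$
\|s_k\|_2\le2K_0(K_0Tg)^{(k/T-1)_+}\|e_0\|_2. \tag{10}
$$
Also, $\|R^{(0)}_k\|_2$ is bounded by a nonnegative combination of the $\|w_l\|_2$ with total weight at most $2K_0T$. By Jensen's inequality and $\mathsf Ee^{\|w_l\|_2^2/4}=2^{N/2}$,
$$
\mathsf E\|e_k\|_2^2\le CN+2\|s_k\|_2^2,\qquad
\mathsf P\big(\|e_k\|_2^2>16K_0^2T^2N\big)\le e^{-N/2}\ \text{ if }e_0=0. \tag{11}
$$

### B. Errors Near the Threshold

**Lemma 1.** Let $Y$ be a linear combination of noise variables with variance $V\ge1$. Let $R$ be a noise bound of weight $\varepsilon\le1/4$, and let $\mathscr E=\{\,||Y|-\eta|\le R\,\}$.

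1. $\mathsf P(\mathscr E)\le C\varepsilon$.
2. If $\varepsilon\eta\le1$ and $\sum_\alpha\pi_\alpha|\mathrm{Cov}(w_\alpha,Y)|\le\varepsilon/\eta$, then $\mathsf P(\mathscr E)\le C\varepsilon\eta\,\mathsf P(|Y|\ge\eta)$.

*Proof.* Regress each $w_\alpha$ on $Y$. This gives $R\le\kappa|Y|+R'$, where $R'$ is independent of $Y$ and satisfies (9), and
$$
\kappa=V^{-1}\sum_\alpha\pi_\alpha|\mathrm{Cov}(w_\alpha,Y)|\le\varepsilon .
$$

On $\mathscr E$, either $||Y|-\eta|\le2R'$ or $||Y|-\eta|\le2\varepsilon|Y|$. The densities of $|Y|$ and $\log|Y|$ are bounded by one, which proves 1).

In case 2) we have $\kappa\eta\le\varepsilon$, so $\mathscr E$ implies $||Y|-\eta|\le U:=2(\varepsilon+R')$. Within distance $U$ of $\eta$, the density $f$ of $|Y|$ is at most $f(\eta)e^{\eta U}$. By (9),
$$
\mathsf P(\mathscr E)\le2f(\eta)\,\mathsf E[Ue^{\eta U}]\le C\varepsilon f(\eta).
$$
Mills' inequality gives $f(\eta)\le2\eta\,\mathsf P(|Y|\ge\eta)$. ∎

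### C. Reduction to the Phases

**Lemma 2.** Under Assumption 2, compute $Z=(Z^{(0)}+Z^{(1)}+Z^{(2)})_{k,i}$ with constant deterministic phases $\theta_j$, at a time $k\ge3L$ when $i$ has age $n$. Then
$$
\mathrm{Var}\,Z=v+\frac{g^2}{D}\Big(c_0+\frac1D\sum_{j\sim i}c(\theta_j-\theta_i)\Big)+O(g^3).
$$

*Proof.* The term $Z^{(0)}$ contains only the noise of $i$, and $Z^{(1)}$ only that of its neighbors. Hence
$$
\mathrm{Var}\,Z=v+\mathrm{Var}\,Z^{(1)}+2\,\mathrm{Cov}(Z^{(0)},Z^{(2)})+O(g^3).
$$
Shift time so that $k=n$, and index a noise time $l_0$ by $m=n-1-l_0$. Fix a neighbor $j$.

The coefficient of $w_{l_0,j}$ in $Z^{(1)}$ is $G_{ij}a^{m-1}M_m$. Here $M_m$ counts the $l\in[0,n-1]$ with $l>l_0$ and no transmission of $j$ in $(l_0,l]$.

For $0\le m\le n-1$, the coefficient of $w_{l_0,i}$ in $Z^{(0)}$ is $a^m$. Neighbor $j$ contributes $G_{ij}^2a^{m-2}M'_m$ to its coefficient in $Z^{(2)}$. Here $M'_m$ counts the pairs $l_0<l_1<l_2\le n-1$ with no transmission of $j$ in $(l_1,l_2]$.

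The contribution of $j$ to the variance is therefore $g^2/D^2$ times
$$
\sum_{m\ge1}M_m^2z^{m-1}+2\sum_{m=1}^{n-1}M_m'z^{m-1}. \tag{12}
$$
Let $d=\theta_j-\theta_i\in\{0,\dots,T\}$, so that $j$ transmits at times $-d$ and $L-d$.

- If $d=0$, then $M_m=m$ and $M'_m=\binom m2$ for $m<n$, and $M_m=0$ for $m\ge n$. So (12) equals $c_0$.
- If $d=1$, the only change is $M_n=n$, which adds $c(1)$.
- If $d\ge2$, put $t=d-2$ and $q=L-d$. The counts change only at $m=t+r$ with $0\le r\le T$. There $M_m=\min(r,q)$, and $M_m'=\binom m2-tr$ for $r<q$. Since $r^2-(t+r)^2-2tr=-t(t+4r)$, the change in (12) is (5). ∎

The *box* of a pair $(i,m)$ consists of the sensors within distance two of $i$ during frames $m-3,\dots,m$. Call $(i,m)$ *regular* if $m\ge8$ and $s_{k,j}\le\eta^{-2}$ throughout its box.

Freeze all phases at their values at time $(m-3)L$. Let $k^*$ be the instant of frame $m$ at which the frozen age of $i$ is $n$. Let $Z_{i,m}$ be the variable of Lemma 2 at that instant, and put $I_{i,m}=1\{|Z_{i,m}|\ge\eta\}$. This variable uses only phases in the box and noise at times in $[(m-3)L,k^*)$.

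**Lemma 3.** The following hold for regular pairs.

1. $\mathsf E[I_{i,m}\mid\mathcal F_{(m-3)L}]=p(\lambda_x(\mu)+o(1))$, where $x=\theta_{(m-3)L,i}$ and $\mu=\hat\mu^i((m-3)L)$.
2. $\mathsf E[I_{i,m}I_{j,m'}]=o(p)$ if $(i,m)\ne(j,m')$.
3. Outside an event of probability $o(p)$, sensor $i$ fires in frame $m$ if and only if $I_{i,m}=1$. In that case it fires at age $n$, and this is the only firing in the box.

*Proof.* If $Z$ is centered Gaussian with variance $V=v+O(\eta^{-2})$, then
$$
\mathsf P(|Z|\ge\eta)=(1+o(1))\,p\,\exp\big(\eta^2(V-v)/(2v^2)\big).
$$
Together with Lemma 2 and $\beta=g^2\eta^2/(2Dv^2)$, this proves 1).

Say that there is an *alarm* at $(k,j)$ if $|Y^n_{k,j}|\ge(1-\zeta)\eta$. Note that $p=\exp(-(1+o(1))\eta^2/(2v))$. For a small enough $\zeta=\zeta(a,T)>0$, each of the following events has probability $o(p)$.

(a) $|Y^l_{k,j}|\ge(1-\zeta)\eta$ for some $l<n$. This holds because $a\ne0$ gives $v_l<v$.

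(b) There are alarms at two given distinct points. The two variables have correlation of modulus at most some $\varrho(a,T)<1$. Considering their sum and difference bounds the probability by $4\exp\big(-(1-\zeta)^2\eta^2/(v(1+\varrho))\big)$.

(c) $R^{(1)}_{k,j}+\eta^{-2}>\zeta\eta$. By (9), this has probability at most $e^{-\eta^4/O(1)}$.

(d) $||Z_{i,m}|-\eta|\le R^{(3)}_{k^*,i}+\eta^{-2}$. Apply Lemma 1-2) with $\varepsilon=O(\eta^{-2})$ to each of the boundedly many phase configurations in the box. The variance is at least one because $w_{k^*-1,i}$ has coefficient one.

Since $|Z_{i,m}-Y^n_{k^*,i}|\le R^{(1)}_{k^*,i}$, outside (c) the event $I_{i,m}=1$ implies an alarm at $(k^*,i)$. With (b), this proves 2).

For 3), exclude (a)–(d) throughout the box. By (8) with $J=1$, every firing in the box occurs at age $n$ and at an alarm. There is at most one alarm. If $i$ fires in frame $m$, its phase has not changed earlier in the box, so the alarm is at $(k^*,i)$. The same is true if $I_{i,m}=1$.

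In either case, the true and frozen phases agree in the box up to time $k^*$. Hence (8) gives $|e_{k^*,i}-Z_{i,m}|\le R^{(3)}_{k^*,i}+\eta^{-2}$. Since (d) is excluded, $|e_{k^*,i}|\ge\eta$ if and only if $|Z_{i,m}|\ge\eta$. ∎

### D. Proof of Theorem 1

Here $C$ depends only on $a,T,\beta,S$, while $o(\cdot)$ may also depend on $S$ and $K$. Let $b_x=\mathbf 1_{x+1}-\mathbf 1_x$, and define the matrix $Q(\mu)$ by $Q(\mu)\mathbf 1_x=\lambda_x(\mu)b_x$. Then (6) reads
$$
\mu(m+1)=\mu(m)+pQ(\mu(m))\mu(m).
$$
It preserves probability vectors for large $\eta$.

Put $y_j(m)=\mathbf 1_{\theta_{mL,j}}$ and $U_j(m)=\hat\mu^j(mL)$. For regular $(j,m)$, Lemma 3 gives
$$
y_j(m+1)-y_j(m)=pQ(U_j(m-3))\,y_j(m-3)+\Delta_{j,m}+\epsilon_{j,m}, \tag{13}
$$
where $\mathsf E\|\epsilon_{j,m}\|_1=o(p)$ and
$$
\Delta_{j,m}=\big(I_{j,m}-\mathsf E[I_{j,m}\mid\mathcal F_{(m-3)L}]\big)\,b_{\theta_{(m-3)L,j}}.
$$
Set $\Delta_{j,m}=0$ for irregular pairs.

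Irregular pairs are negligible. By (10), $\eta^4\sum_{k\ge5L}\|s_k\|_2^2=o(N)$, so only $o(N)$ pairs with $m\ge8$ are irregular. By (11) and Chebyshev's inequality, the expected number of firings in any one frame is $o(N)$. This covers the first eight frames.

The terms $\Delta_{j,m}$ and $\Delta_{j',m'}$ are orthogonal if $|m-m'|\ge4$. Each has second moment at most $Cp$, and all other cross moments are $o(p)$ by Lemma 3. Thus, for $m\le S/p$,
$$
\mathsf E\Big\|\sum_{l<m}\frac1D\sum_{j\sim i}\Delta_{j,l}\Big\|_2^2\le\frac CD+o(1).
$$

Sum (13) over time and average over $j\sim i$. Removing the delay of three frames changes the sum by at most $Cp$. Therefore
$$
U_i(m)=U_i(0)+p\sum_{l<m}\frac1D\sum_{j\sim i}Q(U_j(l))\,y_j(l)+E_i(m),
$$
with $N^{-1}\sum_i\mathsf E\|E_i(m)\|_1\le CD^{-1/2}+o(1)$. Next,
$$
\frac1D\sum_{j\sim i}Q(U_j)y_j-Q(\mu)\mu=Q(\mu)(U_i-\mu)+\frac1D\sum_{j\sim i}\big(Q(U_j)-Q(\mu)\big)y_j .
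$$
The map $Q$ is bounded and Lipschitz, and the graph is regular. Hence $\phi(m)=N^{-1}\sum_i\mathsf E\|U_i(m)-\mu(m)\|_1$ satisfies
$$
\phi(m)\le\phi(0)+CD^{-1/2}+o(1)+Cp\sum_{l<m}\phi(l).
$$
Gronwall's inequality gives $\phi(m)\le C(\phi(0)+D^{-1/2})$ for large $\eta$. Finally, $\hat\mu(mL)=N^{-1}\sum_iU_i(m)$, and $\hat\mu$ changes by $o(1)$ in mean within a frame. ∎

### E. Proof of Theorem 2

Recursion (6) is the Euler scheme, with step $p$, of
$$
\dot\nu_x=\lambda_{x-1}(\nu)\nu_{x-1}-\lambda_x(\nu)\nu_x. \tag{14}
$$
We first show that a cluster of phases travels around $\mathbb Z_L$ and collects the mass outside it.

**Lemma 4.** Let $0<|a|\le1$ and $T\ge5$. For every sufficiently small $\varepsilon'>0$ and all sufficiently large $\beta$, there is $S$ with the following property. Every solution of (14) in the probability simplex with $\nu_0(0)\ge1-\varepsilon'$ has a time $t^*\in[1/S,S]$ such that
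$$
\nu_0(t^*)\ge1-\varepsilon'/4,\qquad \max_x\big(\nu_x(t)+\nu_{x+1}(t)\big)\ge1-2\varepsilon'\quad(0\le t\le t^*).
$$

*Proof.* In this proof, $o(1)$ refers to $\beta\to\infty$.

*Step 1: signs of the coefficients.* Clearly $c(1),c(2)>0$. For $d\ge3$, use $z^r\le z^q$ in the first sum of (5) and $z^r\ge z^q$ in the second. This gives
$$
c(d)\le z^{n-1}n(L-d)(4-d),
$$
with equality exactly when $z=1$. Let $d^*=3$ if $c(3)>0$, and $d^*=2$ otherwise. Then $d^*+2\le T$ and
$$
c(d)>0\ \ (1\le d\le d^*),\qquad c(d^*+1)\le0,\qquad c(d)<0\ \ (d^*+2\le d\le T).
$$

*Step 2: fast and slow phases.* For $\nu=(1-s)\mathbf 1_0+s\mathbf 1_1$,
$$
\beta^{-1}\log(\lambda_{-d}/\lambda_0)=(1-s)c(d)+s\big(c(d+1)-c(1)\big).
$$
This is negative on $[0,1]$ for $d^*+2\le d\le T$, and on $(0,1]$ for $d=d^*+1$. For $1\le d\le d^*$, it is positive on some interval $[0,2s_0]$ with $0<s_0\le1/8$.

By continuity there are $\varepsilon_0\in(0,s_0/2)$ and $\gamma_0>0$, independent of $\beta$, with the following property. Put $\kappa=e^{-\gamma_0\beta}$. On $\Omega=\{\nu_0+\nu_1\ge1-2\varepsilon_0\}$:

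(i) $\lambda_{-d}\le\kappa\lambda_0$ for $d^*+2\le d\le T$. This includes phase $1=-T$.

(ii) $\lambda_{-d^*-1}\le\kappa\lambda_0$ if $\nu_1\ge s_0/2$.

(iii) $\lambda_{-d}\ge\lambda_0/\kappa$ for $1\le d\le d^*$ if $\nu_1\le2s_0$.

*Step 3: one stage.* Start with $\nu_0\ge1-\varepsilon_0$. Use the clock $d\omega=\lambda_0\,dt$, denote its derivatives by primes, and run until $\omega=\beta$.

By (i), $(\nu_0+\nu_1)'\ge-\kappa$. Since $\kappa\beta=o(1)$, the solution stays in $\Omega$. Also $\nu_0-\kappa\le\nu_1'\le1$, and $\nu_0\ge1/2$ while $\nu_1\le2s_0$. Thus $\nu_1$ first reaches $s_0$ and $2s_0$ at times $\omega_1$ and $\omega_2$ with $\omega_1+s_0\le\omega_2\le1$. After $\omega_1$ it stays above $s_0/2$.

Let $W=\sum_{d=1}^{d^*}d\,\nu_{-d}$. After $\omega_1$, (ii) gives
$$
W'\le3\kappa-\sum_{d=1}^{d^*}\frac{\lambda_{-d}}{\lambda_0}\nu_{-d}.
$$
On $[\omega_1,\omega_2]$, (iii) yields $W'\le3\kappa-W/(3\kappa)$, so $W(\omega_2)=o(1)$. Afterwards $W'\le3\kappa$, so $W$ remains $o(1)$, and
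$$
(\nu_0+W)'\le-\nu_0+3\kappa\le-(\nu_0+W)+o(1).
$$
Hence $\nu_0+W=o(1)$ at the end of the stage. The remaining phases $x=2,\dots,L-d^*-1$ are fed by phases covered by (i), so $\nu_x'\le\kappa$.

In summary, a stage leaves $o(1)$ mass in phase $0$, and no phase other than $1$ has a net gain above $o(1)$. Throughout the stage, $\nu_0+\nu_1$ is at least its initial value minus $o(1)$.

*Step 4: one revolution.* Let $\varepsilon'\le\varepsilon_0/2$. Equation (14) is invariant under rotations of $\mathbb Z_L$, so we can run $L$ stages, based successively at $0,1,\dots,L-1$. Each begins with mass at least $1-\varepsilon'-o(1)$ in its base phase. Each phase $x\ne0$ is emptied in its own stage and gains only $o(1)$ afterwards. Thus $\nu_0=1-o(1)$ at the end. The elapsed time lies between $L\beta/\max\lambda$ and $L\beta/\min\lambda$, which determines $S$. ∎

We now prove the theorem. Take $\varepsilon'\le\varepsilon/(L+2)$ small, take $\beta$ and $S$ from Lemma 4, and put $K=16K_0^2T^2$ and $H=\lfloor LS/p\rfloor$. Call the start $k$ of a frame *good* if $\hat\mu_0(k)\ge1-\varepsilon'$ and $\|e_k\|_2^2\le KN$. Time zero is good.

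Condition on a good frame start and relabel it as time zero. Let $\nu$ solve (14) with $\nu(0)=\hat\mu(0)$. Applying the expander property to the indicator vector of each phase gives
$$
\frac1N\sum_i\|\hat\mu^i(0)-\hat\mu(0)\|_1\le\rho\sqrt L .
$$
The Euler error on $[0,S]$ is $O(p)$. By Theorem 1, for small $\rho$, large $D$ and large $\eta$,
$$
\mathsf E\big\|\hat\mu(k)-\nu(p\lfloor k/L\rfloor)\big\|_1\le\varepsilon'/4\qquad(k\le H).
$$

McDiarmid's inequality [14] states the following. If changing one of $N$ independent arguments changes $F$ by at most $b$, then $\mathsf P(|F-\mathsf EF|>t)\le2e^{-2t^2/(Nb^2)}$. Up to time $H$, the noise sequence of one sensor affects only sensors within distance $H$. We may therefore take $b=2D^{H+1}/N$. For some $\gamma_1>0$ independent of $N$, it follows that
$$
\max_{k\le H}\big\|\hat\mu(k)-\nu(p\lfloor k/L\rfloor)\big\|_1\le\varepsilon'/2 \tag{15}
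$$
with probability at least $1-2(H+1)e^{-\gamma_1N}$.

Suppose that (15) holds, and let $m^*=\lfloor t^*/p\rfloor$. For large $\eta$, we have $m^*\ge1$ and $\nu_0(pm^*)\ge1-\varepsilon'/2$. Thus $\hat\mu_0(m^*L)\ge1-\varepsilon'$. The instant $m^*L\le H$ is therefore good, provided the error bound $\|e\|_2^2\le KN$ holds there.

In each frame $m<m^*$, (4) and (15) show that the $L$ loads are within $\varepsilon'/2$ of the $L$ coordinates of $\nu(pm)$. Lemma 4 then gives statement 2) for these frames.

Now take a union bound over all frame starts up to $e^{\gamma N}+H$, using (11) for the error bound. For small $\gamma$ and large $N$, the failure probability is at most $e^{-\gamma N}$. Outside the failure event, good frame starts follow one another at distance at most $H$, and the load at each is at least $1-\varepsilon'$. This proves 1) and 2).

For fixed $k$, McDiarmid's inequality also gives $\ell_k-\mathsf E\ell_k\to0$ in probability as $N\to\infty$. The sequence $\bar r_k$ therefore satisfies 1) and 2) at all times, which proves (7). ∎

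### F. Proof of Theorem 3

Here $D=N-1$, and every box contains all sensors. By (10), all pairs $(i,m)$ are regular for large $m$, whatever the initial state.

For an occupation vector $\xi\in\{0,\dots,N\}^L$ with sum $N$, define
$$
\Lambda_x(\xi)=\exp\Big(\beta c_0+\frac\beta D\sum_yc(y-x)\xi_y\Big),\qquad
\mathcal Lf(\xi)=\sum_x\xi_x\Lambda_x(\xi)\big[f(\xi+b_x)-f(\xi)\big].
$$
This generates an irreducible finite Markov chain, with a unique stationary law $\pi>0$.

Let $\xi(m)=N\hat\mu(mL)$. Since $c(0)=0$, Lemma 3 gives, for each $f$ and all large $m$,
$$
\mathsf Ef(\xi(m+1))-\mathsf Ef(\xi(m))=p\big(\mathsf E\mathcal Lf(\xi(m-3))+o(1)\big).
$$
Averaging over $m$ shows that every limit point $\pi'$ of the time-averaged laws satisfies $\mathsf E_{\pi'}\mathcal Lf=o(1)$. By compactness and uniqueness, these limit points tend to $\pi$ as $\eta\to\infty$, uniformly in the initial state.

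In late frames the phases change with probability $o(1)$, and $r_\infty=1/L+o(1)$. By (4), the left side of Theorem 3 is therefore at least
$$
\frac1L\,\mathsf E_\pi\sum_x\Big|\frac{\xi_x}N-\frac1L\Big|-o(1). \tag{16}
$$

Put $\chi=\beta c(1)$, so that $\Lambda_x(\xi-b_x)=\Lambda_x(\xi)e^{-\chi/D}$. Stationarity and $\log y\le y-1$ give
$$
0=\mathsf E_\pi\mathcal L\log\pi\le\sum_{\xi,x}\xi_x\Lambda_x(\xi)\big[\pi(\xi+b_x)-\pi(\xi)\big]
\le\mathsf E_\pi\sum_x\Lambda_x\big[(\xi_x+1)e^{-\chi/D}-\xi_x\big].
$$
The last step shifts the summation variable and adds the nonnegative terms with $\xi_{x+1}=0$. Multiply by $e^{\chi/D}$ and use $e^{\chi/D}-1\ge\chi/N$. This yields
$$
0\le\mathsf E_\pi\sum_x\Lambda_x\Big(1-\frac{\chi\xi_x}N\Big)
\le\chi\Lambda_{\max}\,\mathsf E_\pi\sum_x\Big(\frac1L-\frac{\xi_x}N\Big)_+-(\chi-L)\Lambda_{\min}.
$$
Since $N/D\le2$, we have $\Lambda_{\min}/\Lambda_{\max}\ge e^{-4\beta\max|c|}$. The sum of absolute deviations is twice the sum of their positive parts. Thus the first term of (16) is at least twice the claimed bound, and the theorem follows for large $\eta$. ∎

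### G. Proof of Theorem 4

**Lemma 5.** Consider a renewal process with gaps in $\{1,\dots,L\}$ and first renewal in $\{0,\dots,L\}$. Suppose that the gaps $T$ and $L$ each have probability at least $\psi>0$. Then the probability of a renewal at time $k$ is within $Ce^{-\psi k/C}$ of its limit.

*Proof.* The time to the next renewal is a Markov chain. Join two copies by the Mineka coupling [15]. Their next gaps are $(T,L)$ with probability $\psi$, $(L,T)$ with probability $\psi$, and equal otherwise. The difference of their renewal times is a lazy simple random walk started within $L$ of zero. It hits zero within $C/\psi$ steps with probability at least $1/2$, after which the copies are kept equal. Hence the chain halves total variation distances every $O(1/\psi)$ time steps. ∎

For an isolated sensor with a fixed limit, the gap $L$ has probability bounded below uniformly in $\eta\ge1$. The gap $T$ has probability at least
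$$
p-\sum_{m<n}\mathsf P(|Y^m_{k,i}|\ge\eta),
$$
which exceeds $p/2$ for large $\eta$. For bounded $\eta$, the probability of this gap is positive and continuous. So Lemma 5 applies with $\psi=p/C$. For the randomized limit, it applies with $\psi=1/C$.

We may assume that $\varepsilon$ is small. Choose $H\le C\psi^{-1}\log(1/\varepsilon)$ so that the bound of Lemma 5 is at most $\varepsilon$ after $H-L$ steps.

Fix $k$. At the first transmission of sensor $i$ at or after time $(k-H)_+$, start an isolated copy of that sensor with the same noise and coins. While the two have the same age $m$, the error of the copy at time $l$ is $Y^m_{l,i}$. By (8), $|e_{l,i}-Y^m_{l,i}|\le R^{(1)}_{l,i}$. Their decisions can therefore first differ at time $l$ only if
$$
\big||Y^m_{l,i}|-\eta\big|\le R^{(1)}_{l,i}\quad\text{for some }1\le m\le n. \tag{17}
$$

The noise bound $R^{(1)}_{l,i}$ has weight $Cg$. Since $G_{ii}=0$, its coefficients on the noise of sensor $i$ sum to at most $Cg^2$. For the fixed limit, Lemma 1-2) bounds the probability of (17) by $Cg\eta p$. For the randomized limit, Lemma 1-1) bounds it by $Cg$. Both bounds are at most $C\varepsilon\psi$. The sensor and its copy thus disagree at time $k$ with probability at most
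$$
C\varepsilon\psi H\le C\varepsilon\log(1/\varepsilon).
$$

If $k\le H$, the copies are independent and each transmits at time $k$ with probability $r_k$. If $k>H$, they are conditionally independent given the history up to time $k-H+L$. By Lemma 5, each then transmits with conditional probability within $2\varepsilon$ of $r_k$. In both cases, the average of their transmission indicators has conditional standard deviation at most $N^{-1/2}$. Both claimed bounds follow. ∎

## References

[1] Z. Zhang, Q. Liu, M. H. Mamduhi, and S. Hirche, "Average communication rate for networked event-triggered stochastic control systems," arXiv:2301.05445.

[2] J. Wu, Q.-S. Jia, K. H. Johansson, and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[3] B. Demirel, V. Gupta, D. E. Quevedo, and M. Johansson, "On the trade-off between communication and control cost in event-triggered dead-beat control," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

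[4] B. Demirel, A. S. Leong, V. Gupta, and D. E. Quevedo, "Trade-offs in stochastic event-triggered control," arXiv:1708.02756.

[5] S. Weerakkody, Y. Mo, B. Sinopoli, D. Han, and L. Shi, "Multi-sensor scheduling for state estimation with event-based, stochastic triggers," arXiv:1502.03068.

[6] G. Delimpaltadakis, L. Laurenti, and M. Mazo Jr., "Formal analysis of the sampling behaviour of stochastic event-triggered control," arXiv:2202.10178.

[7] C. Ramesh, H. Sandberg, and K. H. Johansson, "Performance analysis of a network of event-based systems," arXiv:1401.4935.

[8] S. Floyd and V. Jacobson, "The synchronization of periodic routing messages," *IEEE/ACM Trans. Netw.*, vol. 2, no. 2, 1994.

[9] A. Rybko, S. Shlosman, and A. Vladimirov, "Spontaneous resonances and the coherent states of the queuing networks," arXiv:0708.3073.

[10] K. Wood, C. Van den Broeck, R. Kawai, and K. Lindenberg, "Universality of synchrony: Critical behavior in a discrete model of stochastic phase-coupled oscillators," *Phys. Rev. Lett.*, vol. 96, 145701, 2006.

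[11] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, vol. 7, 1970.

[12] D. Ruelle, "Positivity of entropy production in nonequilibrium statistical mechanics," *J. Stat. Phys.*, vol. 85, 1996.

[13] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[15] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.
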